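# Keeping Up with the Leader: The loss of Follow-The-Leader at the cost of gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Follow-The-Leader (FTL) refits on all past losses in every round, whereas online gradient descent evaluates one gradient per round. We show that, for regular losses, the performance of the first is available at the cost of the second. Our randomized algorithm evaluates $T+\mathrm{polylog}(T)$ gradients in $T$ rounds and stores $\mathrm{polylog}(T)$ losses. On every fixed sequence of smooth losses with Lipschitz Hessians and strongly convex partial sums, its cumulative loss is at most that of FTL plus $\varepsilon$, both in expectation and with probability $1-\delta$. No stochastic assumption is made, and the bounds do not involve the dimension. We then show that regularity determines how often the past must be revisited. Matching FTL takes $\tilde\Theta(T)$ queries to past losses if only the gradients are Lipschitz, and $\Omega(T^2)$ for nonsmooth losses.

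## 1 Introduction

Many learning problems, such as ridge regression and regularized logistic regression, are strongly convex and can be solved online with regret $O(\log T)$ [Hazan et al., 2007]. In round $t$ the learner predicts $w_t\in\mathbb R^d$, receives a function $\ell_t$, and pays $\ell_t(w_t)$. Its regret is its total payment minus $\min_w\sum_t\ell_t(w)$.

Kakade and Shalev-Shwartz [2008] ordered logarithmic regret algorithms by how aggressively they increase a dual objective. Gradient descent is the least aggressive and the cheapest. FTL, which predicts the minimizer of the past losses, is the most aggressive and the most expensive. They expected aggressive updates to predict better, and proposed online coordinate dual ascent as a way to obtain some of the benefit cheaply.

Their analysis gives all these algorithms the same worst-case bound, but the actual losses differ. Take $\ell_t(w)=\frac12w_1^2+w_2^2\pm w_2$ with independent random signs. At time $t$ the second coordinate has variance about $1/(4t)$ under FTL, and about $1/(3t)$ under both gradient descent and coordinate dual ascent. Both cheap methods therefore fall behind FTL by $(\frac1{12}+o(1))\ln T$ in expectation. This paper asks how much computation is needed to do as well as FTL itself, on every sequence, up to an arbitrarily small additive constant.

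For i.i.d. losses a related question is well understood. Averaged stochastic gradient descent [Polyak and Juditsky, 1992] and streaming SVRG [Frostig et al., 2015] asymptotically attain the risk of the empirical minimizer, including the leading constant. These results rely on the losses being sampled from a fixed distribution.

For arbitrary sequences, the available approach is to track the leader. An additive constant calls for distance $O(1/T)$, at which the method of Mavrothalassitis et al. [2024] uses $\tilde O(T^{5/3})$ gradients. Accurate tracking also faces lower bounds, in a restricted oracle model in that paper and under a complexity conjecture in Jiang et al. [2023]. One can stay within a constant of a given benchmark algorithm [Even-Dar et al., 2008, Sani et al., 2014], but those methods run the benchmark. Online Newton methods spend order $d^2$ time per round [Hazan et al., 2007, Wang et al., 2025]. Like lazy methods [Sherman and Koren, 2021], they come with regret bounds and are not compared with the loss of FTL.

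We show that the leader need not be tracked. Call a query to the loss of an earlier round a *replay*. For fixed problem constants, the number of replays needed over all $T$ rounds to match FTL is as follows.

| Regularity of the losses | Replays | Result |
|---|---|---|
| Lipschitz gradients and Hessians | at most $\mathrm{polylog}(T)$ | Theorem 2 |
| Lipschitz gradients | $\tilde\Theta(T)$ | Theorems 1 and 3(a) |
| Nonsmooth | $\Omega(T^2)$ | Theorem 3(b) |

The first row is the main result. Apart from its replays, that algorithm uses one gradient and $O(d)$ amortized arithmetic per round.

The proof rests on one quantity, the *energy* of the sequence, which adds up the squared gradient sums over dyadic time intervals. The leader's displacement is a sum of dyadic increments. We compute a few random increments and scale them up by their inverse sampling probabilities. The resulting error is a small multiple of the energy, which can be polynomial in $T$. However, exaggerating the increments slightly earns a profit that is also proportional to the energy, at a total cost of at most $\varepsilon$. The profit covers the error on every sequence.

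Several ingredients are borrowed. Scaling up sampled increments is the debiasing device of Rhee and Glynn [2015], and sampling against a running total follows Cohen et al. [2016]. That a bettor can profit from large partial sums is basic to game-theoretic probability [Shafer and Vovk, 2001], and dyadic decompositions of variance appear in Drucker [2013] and Qiao and Valiant [2019]. Our inner solver uses the control variates of Johnson and Zhang [2013] and Defazio et al. [2014]. Our lower bounds hide directions in high dimension, as do Woodworth and Srebro [2016].

Section 2 fixes the setting and introduces the energy. As a warmup, Section 3 matches FTL while computing only polylogarithmically many leaders. Section 4 replaces these computations by a few replays. Section 5 treats less regular losses, and Section 6 concludes.

## 2 Mathematical Background

Norms are Euclidean, $\|v\|_Q^2=\langle v,Qv\rangle$, and $(i,j]=\{i+1,\dots,j\}$. The symbol $\lesssim$ hides absolute constants. Let

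$$P_t=\sum_{i\le t}\ell_i,\qquad y_t=\operatorname*{argmin}_{w\in\mathbb R^d}P_t(w),\qquad y_0=0 .$$

We call $y_t$ the *leader*. FTL predicts $y_{t-1}$ in round $t$. The sequence $\ell_1,\dots,\ell_T$, with $T\ge2$, is arbitrary but does not depend on the learner's coins. We use the following assumptions, for all $t$.

- **(A1)** $\nabla\ell_t$ is $\beta$-Lipschitz.
- **(A2)** $P_t$ is $\sigma t$-strongly convex.
- **(A3)** $\|\nabla\ell_t(y_{t-1})\|\le L$.
- **(A4)** $\ell_t$ is twice differentiable and $\nabla^2\ell_t$ is $M$-Lipschitz in operator norm.

Assumption (A2) holds if each loss is $\sigma$-strongly convex, but it does not even require the individual losses to be convex. The learner knows $T$ and the constants. After predicting $w_t$ it may query $\ell_1,\dots,\ell_t$. Its *excess* is

$$\mathrm{Exc}=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(y_{t-1}),$$

which equals its regret minus the regret of FTL.

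**Definition 1** *Let $\varepsilon,\delta\in(0,1]$. A learner $(\varepsilon,\delta)$-matches FTL on a sequence if $\mathrm{Exc}\le\varepsilon L^2/\sigma$ holds both in expectation and with probability at least $1-\delta$.*

In the upper bound proofs we replace $\ell_t(w)$ by $(\sigma/L^2)\ell_t(Lw/\sigma)$, so that $\sigma=L=1$. Then $\beta$ and $M$ become $\kappa=\beta/\sigma\ge1$ and $\mu=ML/\sigma^2$. When (A4) is not assumed, we set $\mu=0$ in the parameters below. We write $\Lambda$ for any quantity bounded by a fixed polynomial in $\kappa,\mu,1/\varepsilon,1/\delta$ and $\log T$. Strong convexity gives

$$\|w-w'\|\le\frac{\|\nabla P_t(w)-\nabla P_t(w')\|}{t},\qquad\text{and in particular}\qquad\|y_t-y_{t-1}\|\le\frac1t. \tag{1}$$

**Parameters and blocks.** For a small absolute constant $c\le1$, put

$$J=\lceil\log_2T\rceil+1,\quad\eta=\frac{\varepsilon}{3J^2},\quad\tau=\frac{c\delta\eta}{\kappa},\quad R=\Big\lceil\frac{1+\mu}{\tau^2}\Big\rceil,\quad K=3RJ .$$

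The constants hidden in $\lesssim$ will not depend on $c$. Since $\tau\le1/(\kappa J^2)$,

$$\eta J\le1,\qquad\frac1{\sqrt R}\le\tau,\qquad\frac{\kappa J^2}{R}\le\tau,\qquad\frac{\kappa+\mu}{R}\le\tau,\qquad\frac{\kappa^2J}{R}\le1. \tag{2}$$

Split rounds $2,\dots,T$ into consecutive *blocks* $B=(s,s+b]$, where $b$ is the largest power of two not exceeding $\max\{1,\min\{s/R,T-s\}\}$. Thus $b\le s$, and either $b=1$ or $b\le s/R$. Each block either multiplies $s$ by at least $1+1/(2R)$ or at least halves $T-s$, so there are fewer than $K$ blocks. Since $b/s\le\log_2(1+b/s)$, the sum of $b/s$ over all blocks is at most $J$.

Fix a block. Let $\mathcal I$ consist of $B$ and all intervals obtained from it by repeated halving. These lie on at most $J$ levels, and $\sum_{I\in\mathcal I}|I|^2\le2b^2$. Let $\mathcal L\subset\mathcal I$ be the set of left halves. For $I\in\mathcal L$, let $I^+$ be the matching right half, and let $n_I\le J$ be the number of members of $\mathcal I$ that strictly contain $I$. For each $t\in B$, the intervals $I\in\mathcal L$ with $t\in I^+$ partition $(s,t-1]$, and there are at most $J$ of them.

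**Energy.** Within a block, write $y=y_s$ and

$$a_t=\nabla\ell_t(y),\qquad A_I=\sum_{t\in I}a_t,\qquad\mathcal E=\frac1s\Big(b+\sum_{I\in\mathcal I}\|A_I\|^2\Big).$$

These quantities are deterministic and are used only in the analysis. By (1), $\|a_t\|\le1+\kappa(b-1)/s\le2$, so $\mathcal E\le9b$. The sum $\mathcal E_{\rm tot}$ of the energies of all blocks therefore lies in $[1,9T]$.

**Lemma 1** *Let $Q$ be symmetric with eigenvalues in $[1/(\kappa s),1/s]$. Then*

$$\sum_{I\in\mathcal L}\langle A_{I^+},QA_I\rangle=\frac12\Big(\|A_B\|_Q^2-\sum_{t\in B}\|a_t\|_Q^2\Big), \tag{3}$$

$$\Gamma(Q):=\sum_{I\in\mathcal L}n_I\langle A_{I^+},QA_I\rangle\ \ge\ \frac{\mathcal E}{2\kappa}-\frac{3Jb}{s}. \tag{4}$$

**Proof** Each pair $i<t$ in $B$ belongs to $I\times I^+$ for exactly one $I\in\mathcal L$, which gives (3). Applying (3) to every member of $\mathcal I$ in place of $B$ and summing gives

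$$\Gamma(Q)=\frac12\sum_{I\in\mathcal I}\Big(\|A_I\|_Q^2-\sum_{t\in I}\|a_t\|_Q^2\Big)\ge\frac{s\mathcal E-b}{2\kappa s}-\frac{2Jb}{s}.\qquad\blacksquare$$

## 3 Warmup: Following the Leader by Rare Extrapolation

Both of our algorithms follow the template of Figure 1. In each block the learner evaluates gradients $v_t=\nabla\ell_t(x)$ at a fixed *anchor* $x\approx y$. Define

$$V_I=\sum_{t\in I}v_t,\qquad Z=b+\sum_{I\in\mathcal I}\|V_I\|^2 .$$

Let $Z_I$ be defined like $Z$, but using only the intervals that end no later than $I$ does. When $I\in\mathcal L$ ends, the learner knows

$$q_I=\frac{\|V_I\|^2}{Z_I}+\frac{|I|}{s},\qquad p_I=\min\{1,Rq_I\}.$$

With probability $p_I$ it computes a *move* $u_I$ and applies it, scaled up, throughout $I^+$.

> Predict $w_1=0$ and evaluate $v_1=\nabla\ell_1(0)$.
>
> FOR each block $B$: compute an anchor $x$. Then, FOR each $t\in B$:
>
> 1. Predict $w_t=x+z_t$, where $z_t=\sum_{I\in\mathcal L:\,t\in I^+}\xi_Iu_I/p_I$.
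> 2. Receive $\ell_t$ and evaluate $v_t=\nabla\ell_t(x)$.
> 3. If some $I\in\mathcal L$ ends at $t$, draw a fresh coin $\xi_I\in\{0,1\}$ with mean $p_I$. Compute $u_I$ only if $\xi_I=1$.

Figure 1: A template for matching FTL. An instance specifies the anchors and the moves.

For the analysis we regard every $u_I$ as defined, whether or not it is computed. Anchors and moves may be random, but they never depend on the coins. For each block put

$$X=s\,\mathbb E\|x-y\|^2,\qquad W=\mathcal E+\kappa^2X/\tau^2 .$$

Since $\|V_I-A_I\|\le\kappa|I|\,\|x-y\|$ and $b\le s$,

$$\frac1s\,\mathbb E\sum_{I\in\mathcal I}\|V_I-A_I\|^2\le2\kappa^2X\le2\tau^2W,\qquad\frac{\mathbb EZ}{s}\le4W. \tag{5}$$

Call a random variable $Y$ attached to a block *negligible* if $\mathbb E|Y|\lesssim\tau W$. The next lemma shows that sampling adds only negligible terms, and that the profit in (4) pays for all such terms.

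**Lemma 2** *Assume (A1)–(A3), and suppose that an instance of Figure 1 satisfies the following.*

- **(C1)** $\sum_{\rm blocks}X\lesssim\tau^2\mathcal E_{\rm tot}/\kappa^2$.
- **(C2)** $\mathbb E[\|u_I\|^2\mid x]\lesssim q_IZ/s^2$ *for all $I\in\mathcal L$ in every block.*
- **(C3)** *In every block there are a deterministic $Q$ as in Lemma 1 and a negligible $Y$ with*
$$\sum_{t\in B}\ell_t(y)+\sum_{I\in\mathcal L}\langle A_{I^+},u_I\rangle\le\sum_{t\in B}\ell_t(y_{t-1})-\eta\Gamma(Q)+Y .$$

*If $c$ is small enough, then the instance $(\varepsilon,\delta)$-matches FTL and computes $O(KRJ)$ moves in expectation.*

**Proof** By smoothness, the learner's loss in a block satisfies

$$\sum_{t\in B}\ell_t(w_t)\le\sum_{t\in B}\ell_t(y)+\langle A_B,x-y\rangle+\kappa b\|x-y\|^2+\sum_{I\in\mathcal L}\frac{\xi_I}{p_I}\langle A_{I^+},u_I\rangle+\kappa\sum_{t\in B}\|z_t\|^2 .$$

The second and third terms have expected absolute values at most $\sqrt{\mathcal EX}$ and $\kappa X$, so they are negligible.

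For the fourth term, the coins are independent given the anchor and the moves, and $(1/p_I-1)q_I\le1/R$. By (C2) and (5),

$$\mathbb E\Big(\sum_{I\in\mathcal L}\Big(\frac{\xi_I}{p_I}-1\Big)\langle A_{I^+},u_I\rangle\Big)^2\lesssim\sum_{I\in\mathcal L}\|A_{I^+}\|^2\,\frac{\mathbb EZ}{Rs^2}\lesssim\frac{W^2}{R}\le\tau^2W^2 .$$

Replacing each $\xi_I/p_I$ by $1$ therefore makes a negligible change.

The last term vanishes if $b=1$. Otherwise $b\le s/R$. Each $z_t$ has at most $J$ summands and $q_I/p_I\le2$, so

$$\kappa\,\mathbb E\sum_{t\in B}\|z_t\|^2\le\kappa J\sum_{I\in\mathcal L}|I|\,\mathbb E\frac{\|u_I\|^2}{p_I}\lesssim\frac{\kappa J^2b\,\mathbb EZ}{s^2}\lesssim\frac{\kappa J^2W}{R}\le\tau W .$$

Now apply (C3) and (4), and sum over blocks. In round 1 the learner and FTL agree. By (C1), $\sum W\lesssim\mathcal E_{\rm tot}$. Also $3\eta J\sum b/s\le\varepsilon$. Hence

$$\mathrm{Exc}\le\varepsilon-\frac{\eta\,\mathcal E_{\rm tot}}{2\kappa}+Y_{\rm tot},\qquad\mathbb E|Y_{\rm tot}|\lesssim\tau\mathcal E_{\rm tot}=c\delta\,\frac{\eta\,\mathcal E_{\rm tot}}{\kappa}.$$

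For small $c$ we have $\mathbb E|Y_{\rm tot}|\le\delta\eta\mathcal E_{\rm tot}/(2\kappa)$, which gives the bound in expectation. Since $\mathcal E_{\rm tot}$ is deterministic, Markov's inequality gives it with probability $1-\delta$.

Finally, comparing a sum with an integral gives $\sum_{I\in\mathcal L}q_I\le\ln(Z/b)+J$. By (5), $\mathbb EZ\lesssim T\mathcal E_{\rm tot}\lesssim T^2$. Jensen's inequality then gives $\mathbb E\sum_Ip_I\lesssim RJ$ in each block. $\blacksquare$

The simplest instance uses the leader's own increments, with a small momentum term. Let $\hat y_t$ be a deterministic approximation of $y_t$ to within $\zeta=\tau/(\kappa T^2)$, and take

$$x=\hat y_s,\qquad u_I=\hat y_j-\hat y_i-\frac{\eta n_I}{s}V_I\quad\text{for }I=(i,j]. \tag{6}$$

**Theorem 1** *Under (A1)–(A3), the instance (6) $(\varepsilon,\delta)$-matches FTL. In expectation it computes $\Lambda$ approximate leaders, and it can be implemented with $T\Lambda$ gradient evaluations.*

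**Proof** Condition (C1) holds because $\sum X\le T^2\zeta^2\le\tau^2/\kappa^2$.

For (C2), let $I=(i,j]$. We have $\|\nabla P_i(x)\|\le\kappa s\zeta+\sqrt{JZ}\le2\sqrt{JZ}$, so $\|y_i-x\|\le2\sqrt{JZ}/s$ by (1). Using (1) again,

$$s\|y_j-y_i\|\le\Big\|\sum_{t\in I}\nabla\ell_t(y_i)\Big\|\le\|V_I\|+\frac{2\kappa|I|\sqrt{JZ}}{s}.$$

Since $|I|/s\le1/R$, (2) shows that the square of the right side is $\lesssim\|V_I\|^2+|I|Z/s\le q_IZ$. The other parts of $u_I$ are covered by $s^2\zeta^2\le1/s\le q_IZ$ and $\eta n_I\le1$.

For (C3), take $Q=\mathrm{Id}/s$. In $\sum_I\langle A_{I^+},u_I\rangle$, replacing $\hat y$ by $y$ makes a change of at most $2\zeta\sqrt{bs\mathcal E}\le2\zeta s\mathcal E\le2\tau\mathcal E$. Replacing $V_I$ by $A_I$ makes a negligible change, by (5) and Cauchy–Schwarz. After these replacements the increments telescope, and the sum equals

$$\sum_{t\in B}\langle a_t,y_{t-1}-y\rangle-\eta\Gamma(Q).$$

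Smoothness gives $\ell_t(y)+\langle a_t,y_{t-1}-y\rangle\le\ell_t(y_{t-1})+\frac\kappa2\|y_{t-1}-y\|^2$. The last term is zero if $b=1$. Otherwise (1) gives $\|y_{t-1}-y\|^2\le J\mathcal E/s$, so these terms sum to at most $\kappa J\mathcal E/R\le\tau\mathcal E$. This proves (C3), and Lemma 2 applies.

Since $\|y_t\|\le1+\ln T$, gradient descent on $P_t$ from the origin finds $\hat y_t$ in $O(\kappa\log(T/\zeta))$ passes over the losses. $\blacksquare$

## 4 Matching the Leader with Polylogarithmic Replay

The warmup still makes full passes over the past. Under (A4), the curvature is nearly constant within a block, and a small sample of old losses suffices to compute the response to $V_I$. The errors of this computation, and those of the anchors, can again be charged to the energy.

Both tasks use the routine of Figure 2, with $\rho=K^{-5}$, $\gamma=\rho/(3\kappa^2)$ and $m=\lceil\gamma^{-1}\ln(1/\rho)\rceil$.

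> SOLVE$(w;\ r_1,\dots,r_s;\ G)$: repeat the following step $m$ times, then return $w$.
>
> - Draw $i$ uniformly from $\{1,\dots,s\}$ and set $w\leftarrow w-\gamma\big(\nabla\ell_i(w)-\nabla\ell_i(r_i)+G/s\big)$.
>
> ANCHOR for the block $(s,s+b]$: let $r_i$ be the point at which $v_i$ was evaluated, and set
> $$x=\mathrm{SOLVE}\big(r_s;\ r_1,\dots,r_s;\ v_1+\dots+v_s\big).$$
>
> MOVE for $I\in\mathcal L$: set
> $$\Delta_I=\mathrm{SOLVE}(x;\ x,\dots,x;\ V_I)-x,\qquad u_I=(1+\eta n_I)\Delta_I .$$

Figure 2: Anchors and moves of the main algorithm. Each block has two independent lists of $m$ indices, one for its anchor and one shared by all its moves. All lists are drawn before round 1, and only the listed losses are stored.

We first analyze the solver.

**Lemma 3** *Let $w^\circ$ solve $\nabla P_s(w^\circ)=\sum_{i\le s}\nabla\ell_i(r_i)-G$. The output $w'$ of* SOLVE *started at $w$ satisfies*

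$$\mathbb E\|w'-w^\circ\|^2\le\rho\Big(\|w-w^\circ\|^2+\frac1s\sum_{i\le s}\|r_i-w^\circ\|^2\Big).$$

**Proof** Let $D$ be the squared distance from the current iterate $w$ to $w^\circ$, and let $S=\frac1s\sum_i\|r_i-w^\circ\|^2$. The step direction has mean $h=(\nabla P_s(w)-\nabla P_s(w^\circ))/s$, which satisfies $\langle h,w-w^\circ\rangle\ge D$ and $\|h\|^2\le\kappa^2D$. Its variance is at most $\frac{\kappa^2}{s}\sum_i\|w-r_i\|^2\le2\kappa^2(D+S)$. The expected squared distance after the step is thus at most

$$(1-2\gamma+3\kappa^2\gamma^2)D+2\kappa^2\gamma^2S\le(1-\gamma)D+\gamma\rho S .$$

Iterating $m$ times proves the claim. $\blacksquare$

The anchor is computed from gradients that were evaluated at outdated points. The next lemma shows that the energy controls the resulting error.

**Lemma 4** *The anchors of Figure 2 satisfy (C1). In every block, $\mu^2\,\mathbb E\|x-y\|^2\lesssim\tau^2$.*

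**Proof** Index the blocks by $k\ge1$. Treat round 1 as block $0$, with $s_0=0$, $b_0=1$, $x_0=0$, $X_0=0$ and $\mathcal E_0=1$. Put $F_k=\sum_{j<k}\mathcal E_j$. In the call that computes $x_k$ we have $w^\circ=y_{s_k}$. Since $b_j\le s_{j+1}$, Lemma 3 gives

$$X_k\le2\rho\sum_{j<k}s_{j+1}\,\mathbb E\|x_j-y_{s_k}\|^2 .$$

We have $s_{j+1}\mathbb E\|x_j-y_{s_j}\|^2\le2X_j$. By (1), $s_{j+1}\|y_{s_{j+1}}-y_{s_j}\|^2\le\mathcal E_j$, so Cauchy–Schwarz gives $s_{j+1}\|y_{s_j}-y_{s_k}\|^2\le KF_k$. Therefore

$$X_k\le8\rho K\max_{j<k}X_j+4\rho K^2F_k .$$

As $16\rho K\le1$, induction gives $X_k\le8\rho K^2F_k=8F_k/K^3$.

Condition (C1) now follows from $F_k\le2\mathcal E_{\rm tot}$ and $K\ge\kappa/\tau$. The second claim follows from $F_k\le9s_k$ and $K\ge(1+\mu)/\tau^2$. $\blacksquare$

To compare with FTL we use the gap $\mathrm{gap}_t(w)=P_t(w)-P_t(y_t)$. With $P_0=0$,

$$\ell_t(y_{t-1})=\mathrm{gap}_t(y_{t-1})+P_t(y_t)-P_{t-1}(y_{t-1}). \tag{7}$$

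**Lemma 5** *Let $s\le t$, $H\succeq s\,\mathrm{Id}$ and $\alpha\le1$. Suppose that $\|\nabla^2P_t-H\|\le\alpha s$ on the segment from $w$ to $y_t$. Then $g=\nabla P_t(w)$ satisfies*

$$\Big|\mathrm{gap}_t(w)-\tfrac12\|g\|_{H^{-1}}^2\Big|\le\frac{2\alpha\|g\|^2}{s}.$$

**Proof** Let $h=w-y_t$, so that $\|h\|\le\|g\|/s$. Taylor's theorem gives $|\mathrm{gap}_t(w)-\frac12\|Hh\|_{H^{-1}}^2|\le\alpha\|g\|^2/(2s)$ and $\|g-Hh\|\le\alpha\|g\|$. The second bound implies $\big|\|Hh\|_{H^{-1}}^2-\|g\|_{H^{-1}}^2\big|\le3\alpha\|g\|^2/s$. $\blacksquare$

We can now prove the main result.

**Theorem 2** *The algorithm of Figures 1 and 2 $(\varepsilon,\delta)$-matches FTL on every sequence satisfying (A1)–(A4). It stores $\Lambda$ losses and $\Lambda$ vectors. In expectation it uses $T+\Lambda$ gradient evaluations and $O(d(T+\Lambda))$ further arithmetic operations. Here $\Lambda$ is polynomial in $\kappa,\mu,1/\varepsilon,1/\delta,\log T$ and does not depend on $d$.*

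**Proof** Lemma 4 gives (C1). Fix a block and let $H=\nabla^2P_s(y)$. We verify (C2), and then (C3) with $Q=H^{-1}$.

*The moves approximate Newton steps.* For a vector $V$, let $\Delta(V)$ be the solution of

$$\nabla P_s(x+\Delta)-\nabla P_s(x)=-V .$$

By (1), this map is $1/s$-Lipschitz, and $\Delta(0)=0$. The index list for the moves is independent of $x$, so Lemma 3 gives

$$\mathbb E\big[\|\Delta_I-\Delta(V_I)\|^2\mid x\big]\le2\rho\|V_I\|^2/s^2 .$$

In particular $\mathbb E[\|u_I\|^2\mid x]\lesssim\|V_I\|^2/s^2$, which implies (C2).

Next, $\|\Delta(V_I)-\Delta(A_I)\|\le\|V_I-A_I\|/s$. Moreover $\Delta(A_I)=-\bar H^{-1}A_I$, where $\bar H$ is the average of $\nabla^2P_s$ on the segment from $x$ to $x+\Delta(A_I)$. That segment has length at most $\|A_I\|/s\le2/R$. Since both $H$ and $\bar H$ are at least $s\,\mathrm{Id}$, (A4) gives

$$\|\Delta(A_I)+H^{-1}A_I\|\le\mu\big(\|x-y\|+2/R\big)\,\|A_I\|/s .$$

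Combining these three estimates with (2), (5) and Lemma 4,

$$s\,\mathbb E\sum_{I\in\mathcal L}\|\Delta_I+H^{-1}A_I\|^2\lesssim\rho W+\tau^2W+\tau^2\mathcal E\lesssim\tau^2W .$$

Since $\sum_I\|A_{I^+}\|^2\le s\mathcal E$ and $\eta n_I\le1$, Cauchy–Schwarz yields

$$\sum_{I\in\mathcal L}\langle A_{I^+},u_I\rangle=-\sum_{I\in\mathcal L}\langle A_{I^+},H^{-1}A_I\rangle-\eta\Gamma(H^{-1})+\text{negligible}. \tag{8}$$

*The advantage of FTL over standing still.* We claim that

$$\sum_{t\in B}\ell_t(y)-\sum_{t\in B}\ell_t(y_{t-1})=\sum_{I\in\mathcal L}\langle A_{I^+},H^{-1}A_I\rangle+O(\tau\mathcal E). \tag{9}$$

If $b=1$, the left side is zero and $\mathcal L$ is empty. Suppose then that $b\le s/R$. By (7), the left side equals

$$\mathrm{gap}_{s+b}(y)-\sum_{t\in B}\mathrm{gap}_t(y_{t-1}).$$

All leaders of the block lie in the ball of radius $1/R$ around $y$. On that ball, for $t\in B$, we have $\|\nabla^2P_t-H\|\le\kappa b+\mu s/R\le\tau s$. So Lemma 5 applies to each gap with $\alpha=\tau$.

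The gradient for the first gap is $\nabla P_{s+b}(y)=A_B$. The others are $\nabla P_t(y_{t-1})=\nabla\ell_t(y_{t-1})$, each of norm at most $1$ and within $\kappa/R\le\tau$ of $a_t$. The left side of (9) is therefore

$$\frac12\Big(\|A_B\|_{H^{-1}}^2-\sum_{t\in B}\|a_t\|_{H^{-1}}^2\Big)+O\Big(\tau\,\frac{\|A_B\|^2+b}{s}\Big),$$

and (3) proves the claim. Adding (8) and (9) gives (C3), so Lemma 2 gives the loss guarantee.

*Resources.* In expectation there are $O(KRJ)$ calls to SOLVE, each using $2m=O(\kappa^2K^5\log K)$ gradients. At most $2Km$ losses and $K$ anchors are stored. The sums $V_I$ are maintained like a binary counter, with $O(J)$ vectors and $O(d)$ amortized work per round. Within a block, the vector $z_t$ changes only when a sampled move starts or expires. $\blacksquare$

The algorithm inherits every bound on the loss of FTL. In particular it has the following second-order regret bound, although it never forms a matrix.

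**Corollary 1** *Assume (A1)–(A4), and let $g_t=\nabla\ell_t(y_{t-1})$ and $H_t=\nabla^2P_t(y_{t-1})$. In expectation, and with probability at least $1-\delta$,*

$$\sum_{t=1}^T\ell_t(w_t)-\min_w\sum_{t=1}^T\ell_t(w)\le\frac12\sum_{t=1}^T\|g_t\|_{H_t^{-1}}^2+(4\mu+\varepsilon)\frac{L^2}{\sigma}.$$

**Proof** Normalize $\sigma=L=1$. By (7), the regret of FTL is $\sum_t\mathrm{gap}_t(y_{t-1})$. If $t\ge\mu$, Lemma 5 with $s=t$ and $\alpha=\mu/t$ bounds the $t$-th term by $\frac12\|g_t\|_{H_t^{-1}}^2+2\mu/t^2$. If $t<\mu$, that term is at most $1/(2t)\le2\mu/t^2$. Sum over $t$ and apply Theorem 2. $\blacksquare$

The bound of Kakade and Shalev-Shwartz [2008] for FTL has the scalar $\sigma t$ in place of $H_t$. The sum above is never larger, and it can be smaller by a factor of $\kappa$.

**Example 1 (Logistic regression)** Let $\ell_t(w)=\frac\sigma2\|w\|^2+\log(1+e^{-\langle\phi_t,w\rangle})$ with $\|\phi_t\|\le1$. Then (A1)–(A4) hold with $L=2$, $\beta=\sigma+1/4$ and $M=1$. For any examples in any order, one pass and polylogarithmically many replays incur at most an arbitrarily small constant more loss than retraining after every example.

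**Example 2 (Least squares)** For squared losses with a ridge term placed in $\ell_1$, FTL is recursive least squares, which takes order $d^2T$ time. Suppose that the features and the residuals of FTL are bounded, and that the regularized Gram matrix at time $t$ is at least $\sigma t\,\mathrm{Id}$. Then Theorem 2 applies with $\mu=0$ and takes $O(d(T+\Lambda))$ time. Here $\kappa$ grows with $d$, so the saving concerns long horizons.

## 5 Less regular losses

The Huber loss satisfies (A1) but not (A4), and the hinge loss satisfies neither. We now show that each of these two assumptions is worth a polynomial factor in the worst case.

The lower bounds allow a stronger oracle. A query to $\ell_i$ *examines* either a chosen point or a proximal point $\operatorname{argmin}_w\{\ell_i(w)+\lambda\|w-w'\|^2\}$, with $w'$ and $\lambda\ge0$ chosen by the learner. It returns the examined point, together with the value and subdifferential of $\ell_i$ there. An exact maximization over one dual variable, as in coordinate dual ascent, is one such query.

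**Theorem 3** *There is an absolute constant $c_*>0$ for which the following holds. Let $T$ be large, let $q$ be arbitrary, and let $d$ be large enough in terms of $T$ and $q$. Suppose that a randomized learner makes at most $q$ queries and has $\Pr[\mathrm{Exc}\le c_*]\ge1-c_*$ on every sequence of a class.*

*(a) If the class consists of the sequences of $\frac12$-strongly convex losses satisfying (A1) and (A3) with $\beta=\frac32$ and $L=2$, then on one of them the learner makes at least $c_*T$ replays in expectation.*

*(b) If the class consists of the sequences $\ell_t=\frac12\|\cdot\|^2+g_t$ with $g_t$ convex and $1$-Lipschitz, then on one of them it makes at least $c_*T^2$ replays in expectation.*

In (a), the old losses contain a hint about the next gradient. The hint can be read only very near the leader, and locating the leader that precisely requires replaying most of them. In (b), a single old loss predicts the next one, and the learner must search for it. The proofs are in Appendices A and B.

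## 6 Summary

The primal-dual view of online learning suggests a trade-off between the quality of aggressive updates and the low cost of gradient steps. For losses with Lipschitz Hessians, this trade-off disappears as the horizon grows: $1+o(1)$ gradients per round suffice to match FTL on every sequence. The algorithm does not lie between the two extremes. It makes rare moves that go beyond the leader's, and its profit on sequences of high energy pays for its errors. If only the gradients are Lipschitz, the required replay amounts to between a constant fraction of a pass and polylogarithmically many passes. For nonsmooth losses it is at least a constant fraction of a pass per round.

The upper bounds concern unconstrained problems and sequences that do not react to the learner's coins. The polynomial $\Lambda$ has high degree and has not been optimized, so the stated parameters are not meant for practical use. Constraints, adaptive adversaries and the exact complexity of the nonsmooth case remain open.

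## A Proof of Thm. 3(a)

We begin with two observations used in both parts.

First, it suffices to find a random sequence on which every learner with a hard cap of $\Omega(T)$ replays (respectively $\Omega(T^2)$) has constant excess with constant probability. Indeed, by Markov's inequality, a learner whose expected count is below $c_*T$ (respectively $c_*T^2$) exceeds that cap with probability $O(c_*)$.

Second, the oracle is local. Suppose that a query is answered using a convex function $\tilde\ell_i$ in place of $\ell_i$. If the two agree near the examined point, then the answer is also correct for $\ell_i$.

**The sequence.** Let $\theta$ be a small absolute constant, $k=\lfloor\theta T\rfloor$ and $n=T-101k$, so that $101k\le n/100$. Stage 1 is the first $n$ rounds, stage 2 is the next $100k$, and stage 3 is the last $k$.

Each round has a vector $f_t=\pm e_{j_t}$ with an independent uniform sign. In stages 1 and 3, $j_t=t$. In stage 2, the $j_t$ are distinct uniform elements of $(T,d]$, forming a set $S$. Let $D=5\sqrt k/n$, and let $\Sigma$ be the sphere of radius $2D$ about the origin in $\mathrm{span}\{e_j:j\in S\}$.

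Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For an absolute constant $c_0\le1/10$, let $r=c_0D/(6\sqrt n)$. For $i$ in stage 1 and $t$ in stage 3, define

$$G_i(w)=c_0D\langle f_i,w\rangle\,\chi\Big(\frac{\mathrm{dist}(w,\Sigma)}{D}\Big),\qquad o_t=\frac{c_0D\sum_{i\le n}f_i+\sum_{n<i<t}f_i}{t-1},$$

$$\Psi(w)=\sum_{t\text{ in stage 3}}c_0r\langle f_t,w\rangle\,\chi\Big(\frac{\|w-o_t\|}{r}\Big).$$

The losses are $\ell_i=\frac12\|w\|^2-G_i-\Psi$ in stage 1, and $\ell_t=\frac12\|w\|^2-\langle f_t,w\rangle$ afterwards.

Call the closed balls of radius $r$ around the points $o_t$ the *small balls*. They are disjoint, since $\langle f_t,o_{t'}-o_t\rangle\ge1/T>2r$ for $t<t'$. The point $\frac1n\sum_{\text{stage 2}}f_i$ belongs to $\Sigma$, and its distance from $o_t$ is at most $D/50+D/5+D/10$. Hence all small balls lie at distance less than $D/2$ from $\Sigma$.

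On the support of $G_i$ we have $|\langle f_i,w\rangle|\le D$ and $\|w_S\|\ge D$. Also

$$\mathrm{dist}(w,\Sigma)^2=(\|w_S\|-2D)^2+\|w_{S^c}\|^2,$$

so the distance has Hessian norm $O(1/D)$ wherever its value lies in $[D/2,D]$. The product rule gives $\|\nabla^2G_i\|=O(c_0)$ and $\|\sum_i\nabla G_i\|=O(c_0\sqrt nD)$. Likewise $\|\nabla^2\Psi\|=O(c_0)$, because $\langle f_t,o_t\rangle=0$. Choose $c_0$ so that both Hessian norms are at most $1/4$ and $\|\sum_i\nabla G_i\|\le\sqrt nD$. The losses are then $\frac12$-strongly convex and $\frac32$-smooth.

**The loss of FTL.** In stage 1, FTL predicts $0$ and pays $0$.

Let $t$ be in stage 2, and omit $\Psi$ from $P_{t-1}$. The resulting function is strongly convex and even in coordinate $j_t$, so its minimizer is orthogonal to $f_t$. This minimizer lies outside all small balls, whose centers have inner product at least $1/T$ with $f_t$. It therefore equals $y_{t-1}$. Stationarity gives $\|y_{t-1}\|\le(10\sqrt k+\sqrt nD)/n\le3D$.

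For $t$ in stage 3,

$$y_{t-1}=o_t+\frac{nc_0r}{t-1}f_t .$$

Indeed, the cutoffs in the $G_i$ and in the $t$-th term of $\Psi$ equal $1$ near this point, so $\nabla P_{t-1}$ vanishes there. Again $\|y_{t-1}\|\le3D$. Thus (A3) holds with $L=2$, and the total loss of FTL is at most

$$101k\cdot\tfrac92D^2-\tfrac12kc_0r=O(\theta^2)-\Omega(\theta^{3/2}).$$

For small $\theta$ this is at most $-2c_1$, where $c_1>0$ is an absolute constant.

**The loss of the learner.** Cap the replays at $n/2$ and consider a simulated run. During stage 1, all losses are treated as $\frac12\|w\|^2$. Afterwards, queries to stage 1 losses are answered with $\Psi$ omitted. The simulated and true runs can differ only in two ways.

1. A prediction or examined point during stage 1 is within $D$ of $\Sigma$. Such a point is nonzero and has $\|w_S\|^2\ge\|w\|^2/2$. The simulated points are independent of $S$, so by Markov's inequality each does this with probability at most $200k/(d-T)$.
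2. A later replay examines a point in a small ball. Condition on all randomness except the signs of the stage 1 losses that have not been queried since round $n$, counting the present query. There are $n'\ge n/2$ such signs, and they are still independent and uniform. On these coordinates, $o_t$ is a multiple of the sign vector and has norm at least $2r$. A point within $r$ of $o_t$, restricted to these coordinates, makes an angle of at most $30^\circ$ with the sign vector. By Hoeffding's inequality this has probability at most $e^{-3n'/8}$ for each ball.

By a union bound, the two runs agree except with a probability that is arbitrarily small for large $T$ and $d$.

In the simulated run, stage 1 losses are nonnegative. For $t>n$, the sign of $f_t$ is independent of $S$, the past and $w_t$. The conditional expectation of $e^{-\ell_t(w_t)}$ is therefore

$$e^{-\|w_t\|^2/2}\cosh\big((w_t)_{j_t}\big)\le1 .$$

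By Markov's inequality, the simulated total loss is at most $-c_1$ with probability at most $e^{-c_1}$. Hence $\mathrm{Exc}>c_1$ with probability at least $(1-e^{-c_1})/2$. $\blacksquare$

## B Proof of Thm. 3(b)

**The sequence.** Let $N=\lfloor T/4\rfloor$ and $\theta=1/(16N)$. Call the first $T-2N$ losses *old*. Draw distinct uniform coordinates $a(1),b(1),\dots,a(N),b(N)$, and a uniform injection $\pi$ from $\{1,\dots,N\}$ to the old indices. For a small $\alpha>0$, put

$$g_{\pi(j)}(w)=\max\Big\{\alpha\|w\|,\ \frac{w_{a(j)}-w_{b(j)}}2-\alpha\Big\},$$

and let $g_i(w)=\alpha\|w\|$ for the other old indices. The remaining rounds form $N$ pairs. Pair $j$ consists of a *probe* with $g(w)=(\theta-w_{a(j)})_+$, followed by a *test* with $g(w)=(\theta-w_{b(j)})_+$. All losses are nonnegative.

**The loss of FTL.** First let $\alpha=0$. Then $P_t$ separates over the pairs of coordinates. Before probe $j$ is received, the leader has $w_{a(j)}=w_{b(j)}=0$. Afterwards both coordinates equal $\theta$. To check optimality, take the subgradient $t\theta(e_{a(j)}-e_{b(j)})$ of $g_{\pi(j)}$, the subgradient $-2t\theta e_{a(j)}$ of the probe, and $0$ for the test. These are valid because $t\theta\le1/2$, and they cancel the gradient of the quadratic part.

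So FTL pays $\theta$ on each probe, $0$ on each test, and at most $2N^2\theta^2=N\theta/8$ in quadratic terms. For $\alpha>0$, each loss changes by at most $\alpha(1+\|w\|)$, and all leaders have norm at most $1$. By strong convexity, we can choose $\alpha\le\theta/200$, depending only on $T$, so that FTL pays at most $\frac54N\theta$.

**The loss of the learner.** Cap the replays at $N^2/400$. In a simulated run, queries to $\ell_{\pi(j)}$ made before probe $j$ is received are answered as if $g_{\pi(j)}=\alpha\|w\|$. We reveal $a(j)$ when the probe is received. We reveal $b(j)$ and $\pi(j)$ when the test is received, or earlier if $\ell_{\pi(j)}$ is queried between the probe and the test. In the latter case we call pair $j$ *found*.

Given the simulated history, each unrevealed coordinate is uniform on at least $d-2N$ values. Any vector $w$ has fewer than $\alpha^{-2}$ coordinates of magnitude at least $\alpha(1+\|w\|)$. Hence, for large $d$, with probability at least $0.99$ no prediction or examined point is that large in an unrevealed coordinate.

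On this event, locality shows that the simulated run is the true run. Moreover, every probe and every test of a pair that is not found costs at least

$$\min_w\Big\{\tfrac12\|w\|^2+\theta-\alpha(1+\|w\|)\Big\}\ge0.99\,\theta .$$

When probe $j$ is received, $\pi(j)$ is conditionally uniform on at least $N$ old indices. Until that index is queried, the answers only rule out the indices already tried. So the first $N/20$ replays of that round find the pair with probability at most $1/20$. By the cap, at most $N/20$ probe rounds contain more than $N/20$ replays.

The expected number of pairs found is therefore at most $N/10$. With probability at least $4/5$, at most $N/2$ are found. Thus, with probability at least $0.79$,

$$\mathrm{Exc}\ge\Big(0.99\cdot\frac32-\frac54\Big)N\theta>\frac1{100}.\qquad\blacksquare$$
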